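\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}

\begin{document}
\title{\textbf{A Short Proof of the Optimal Byzantine Flipping Attack on Distributed Bayesian Detection with 1-Bit Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, we revisit distributed Bayesian detection with identical, conditionally independent 1-bit sensors, a fraction $\alpha$ of which are Byzantines that flip their decisions independently. Kailkhura, Han, Brahma and Varshney determined the flipping probabilities that minimize the Chernoff information at the fusion center (FC). The Byzantines should always flip when $\alpha<0.5$, and they can blind the FC when $\alpha\geq 0.5$. The original proof solves for the optimal Chernoff parameter and then devotes several pages to the signs of two derivatives. We prove the whole theorem from one linear identity and the inequality of arithmetic and geometric means, without computing that parameter or taking a derivative. If $\alpha>0$ and the local decisions are informative, the same argument shows that there are no other optimal strategies.
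\end{abstract}

\section{Introduction}
In a distributed detection system, a fusion center (FC) chooses between two hypotheses using short messages, often single bits, from a large number of sensors~\cite{Varshney}. A sensor that has been captured by an adversary, called a Byzantine, may falsify its message. To know how much damage such sensors can do, one has to identify their best strategy.

For the Neyman-Pearson criterion, this problem was studied in~\cite{Marano}, where the Byzantines know the true hypothesis, and in~\cite{Rawat}, where they rely on their own observations. In~\cite{KHBV}, Kailkhura, Han, Brahma and Varshney solved the Bayesian version, with the Chernoff information as the metric. The difficult case of their theorem is the one in which the Byzantines are too few to blind the FC. To settle it, they find the optimal Chernoff parameter $t^*$ in closed form, verify that $0\leq t^*\leq 1$, differentiate with respect to each flipping probability, and determine the signs of the derivatives by confining $t^*$ to an explicit interval. In~\cite{KHBV2}, the same authors treated networks of finite size. The asymptotic optimality of the same strategies can be deduced from that work, whose proof confines the optimal fusion threshold in a similar way. For the Kullback-Leibler divergence in tree networks, the optimality of always flipping was shown in~\cite{tree1,tree2}, again by estimating derivatives. The same strategies appear in a recent study of decision fusion for spectrum sensing~\cite{Zhang}.

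We address two questions about the theorem of~\cite{KHBV}.
\begin{itemize}
\item Can it be proved with no information about $t^*$?
\item Can uniqueness of the optimal attack for $0<\alpha<0.5$ be obtained at no extra cost?
\end{itemize}
For sensors whose decisions are informative, both answers are yes. The reason is that, up to the point where the FC becomes blind, raising the flipping probabilities has the same effect as overwriting a random portion of the received bits with tosses of a biased coin. This gives an inequality that holds for all values of the Chernoff parameter at once.

The principle behind this argument is not new. Comparing two experiments by simulating one from the other goes back to Blackwell~\cite{Blackwell}. The fact that mixing in an uninformative component contracts every $f$-divergence is the standard consequence of Doeblin's minorization condition; see~\cite[Remark~3.2]{Raginsky} and~\cite[Lemma~4]{vRW}. Inequality~\eqref{contract} below is an instance of that fact, and we derive it directly. Our contribution is to notice that the attacks of~\cite{KHBV} are related by such a mixture, namely~\eqref{mix}, and that this replaces the closed form for $t^*$ and both appendices of~\cite{KHBV}. We are not aware of an earlier proof of the theorem along these lines. Our proof uses no result from the works cited above.

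\section{Distributed Detection with Byzantine Nodes}
We use the model of~\cite{KHBV}. A parallel network of $N$ nodes tests $H_0$ against $H_1$. Given the hypothesis, the observations are independent and identically distributed (i.i.d.), and the links to the FC are noiseless.

\subsection{Behavior of the Nodes}
Node $i$ forms a local decision $v_i\in\{0,1\}$ and transmits a bit $u_i$. Write $q_{j,k}=\Pr(v_i=j\mid H_k)$, so that $q_{1,1}=P_d$ and $q_{1,0}=P_f$ are the local probabilities of detection and false alarm. The decisions are called informative if $P_d\neq P_f$.

An honest node transmits $u_i=v_i$. A Byzantine turns a $0$ into a $1$ with probability $P_{1,0}$, and a $1$ into a $0$ with probability $P_{0,1}$, independently of the other nodes. An attacking strategy is thus a pair $P=(P_{1,0},P_{0,1})\in[0,1]^2$. As seen by the FC, each node is a Byzantine independently with probability $\alpha$. The received bits are therefore conditionally i.i.d., and $\pi_{j,k}=\Pr(u_i=j\mid H_k)$ is given by
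\begin{equation}
\label{model}
\pi_{1,k}=\alpha\big(P_{1,0}\,q_{0,k}+(1-P_{0,1})\,q_{1,k}\big)+(1-\alpha)\,q_{1,k},
\qquad \pi_{0,k}=1-\pi_{1,k}.
\end{equation}

\subsection{Performance Metric}
The attacker seeks to minimize the Chernoff information $C(P)$, defined by\footnote{When all $\pi_{j,k}$ are positive, the infimum equals the minimum over $0\leq t\leq 1$ used in~\cite{KHBV}. Otherwise, using the open interval amounts to defining $B_0$ and $B_1$ by continuity. The value $C=\infty$ is allowed, with $e^{-\infty}=0$.}
\begin{equation}
\label{chernoff}
e^{-C(P)}=\inf_{0<t<1}B_t(P),
\qquad
B_t(P)=\sum_{j\in\{0,1\}}\pi_{j,0}^{\,t}\,\pi_{j,1}^{\,1-t}.
\end{equation}
This is the exponential rate at which the error probability decays with $N$ when the FC uses the optimal detector for the given $\alpha$ and $P$~\cite{Chernoff}.

\section{An Elementary Inequality for the Chernoff Information}
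The only analytic tool that we need is the weighted inequality of arithmetic and geometric means: for $x,y\geq 0$ and $0<t<1$,
\begin{equation}
\label{amgm}
x^ty^{1-t}\leq tx+(1-t)y,\qquad\text{with equality if and only if } x=y.
\end{equation}
It implies the following case of H\"older's inequality, whose usual proof we include.

\begin{lemma}
\label{holder}
For $x,y,c\geq 0$ and $0<t<1$, we have $(x+c)^t(y+c)^{1-t}\geq x^ty^{1-t}+c$.
\end{lemma}
\begin{proof}
We may assume $c>0$. Put $X=x+c$ and $Y=y+c$. By~\eqref{amgm},
\begin{equation*}
\frac{x^ty^{1-t}+c}{X^tY^{1-t}}
=\Big(\frac{x}{X}\Big)^{t}\Big(\frac{y}{Y}\Big)^{1-t}
+\Big(\frac{c}{X}\Big)^{t}\Big(\frac{c}{Y}\Big)^{1-t}
\leq t\,\frac{x+c}{X}+(1-t)\,\frac{y+c}{Y}=1.\qedhere
\end{equation*}
\end{proof}

\section{Analysis of the Optimal Byzantine Attack}
Let $\rho(P)=1-\alpha(P_{1,0}+P_{0,1})$. Since $q_{0,k}+q_{1,k}=1$, collecting terms in~\eqref{model} gives
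\begin{equation}
\label{affine}
\pi_{j,k}=\rho(P)\,q_{j,k}+\alpha P_{j,1-j},\qquad j,k\in\{0,1\}.
\end{equation}
Note that the last term does not depend on the hypothesis.

\subsection{Strategies that Blind the Fusion Center}
The FC is blind when $C=0$. The condition for this is the easy part of the theorem, and we obtain it essentially as in~\cite{KHBV}.

\begin{lemma}
\label{blind}
Let $P_d\neq P_f$. Then $C(P)\geq 0$, with equality if and only if $\rho(P)=0$.
\end{lemma}
\begin{proof}
Apply~\eqref{amgm} to both terms of $B_t(P)$. For each $0<t<1$, this gives $B_t(P)\leq 1$, with equality if and only if $\pi_{1,1}=\pi_{1,0}$. By~\eqref{affine}, $\pi_{1,1}-\pi_{1,0}=\rho(P)(P_d-P_f)$.
\end{proof}

\subsection{Strategies that Minimize the Chernoff Information}
Next, we show that more flipping strictly helps the attacker until the FC is blind.

\begin{lemma}
\label{mono}
Let $P_d\neq P_f$ and $\alpha>0$. Let $P\neq P'$ be strategies with $P_{1,0}\leq P'_{1,0}$, $P_{0,1}\leq P'_{0,1}$ and $\rho(P')\geq 0$. Then $C(P')<C(P)$.
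\end{lemma}
\begin{proof}
We have $\rho(P)>\rho(P')\geq 0$, so $s=\rho(P')/\rho(P)$ lies in $[0,1)$. By~\eqref{affine}, the probabilities $\pi'_{j,k}$ under $P'$ satisfy
\begin{equation}
\label{mix}
\pi'_{j,k}=s\,\pi_{j,k}+c_j,
\qquad\text{where } c_j=\alpha\,(P'_{j,1-j}-sP_{j,1-j})\geq 0.
\end{equation}
Summing over $j$ shows that $c_0+c_1=1-s$. Hence, by Lemma~\ref{holder}, for every $0<t<1$,
\begin{equation}
\label{contract}
B_t(P')=\sum_{j\in\{0,1\}}(s\pi_{j,0}+c_j)^t(s\pi_{j,1}+c_j)^{1-t}\geq sB_t(P)+1-s.
\end{equation}
Taking the infimum over $t$, we get
\begin{equation}
\label{gain}
e^{-C(P')}\geq s\,e^{-C(P)}+1-s>e^{-C(P)},
\end{equation}
where the last step holds because $s<1$ and, by Lemma~\ref{blind}, $e^{-C(P)}<1$.
\end{proof}

When $\alpha<0.5$, every strategy has $\rho>0$, so Lemma~\ref{mono} includes the monotonicity in each flipping probability stated in~\cite[Lemma~3]{KHBV}. The main theorem now follows.

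\begin{theorem}[{\cite[Theorem~1]{KHBV}}]
\label{main}
Let $P_d,P_f\in[0,1]$ with $P_d\neq P_f$, and let $0<\alpha\leq 1$. The set of strategies in $[0,1]^2$ that minimize the Chernoff information is
\begin{equation*}
\begin{cases}
\{(P_{1,0},P_{0,1})\in[0,1]^2:\ \alpha(P_{1,0}+P_{0,1})=1\} & \text{if } \alpha\geq 0.5,\\
\{(1,1)\} & \text{if } \alpha<0.5.
\end{cases}
\end{equation*}
The minimum is zero in the first case and positive in the second.
\end{theorem}
\begin{proof}
If $\alpha\geq 0.5$, the strategy $(\frac{1}{2\alpha},\frac{1}{2\alpha})$ is feasible and has $\rho=0$. By Lemma~\ref{blind}, the minimum is zero and is attained exactly where $\rho=0$. If $\alpha<0.5$, then $P'=(1,1)$ has $\rho(P')=1-2\alpha>0$. Lemmas~\ref{blind} and~\ref{mono} give $0<C(1,1)<C(P)$ for every $P\neq(1,1)$.
\end{proof}

In the remaining cases, $\alpha=0$ or $P_d=P_f$, the Chernoff information does not depend on $P$. The listed strategies are then still optimal, as are all others.

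\subsection{Illustrative Examples}
Take $P_d=0.6$, $P_f=0.4$ and $\alpha=0.4$, as in~\cite{KHBV}. The strategy $P=(1,0)$ gives $(\pi_{1,0},\pi_{1,1})=(0.64,0.76)$, whereas $P'=(1,1)$ gives $(0.48,0.52)$. Both probabilities move in the same direction, so one cannot simply argue that each is pushed toward the other. Identity~\eqref{mix} supplies the comparison, with $s=1/3$, $c_1=4/15$ and $c_0=2/5$:
\begin{equation*}
(0.48,\,0.52)=\tfrac13\,(0.64,\,0.76)+\tfrac23\,(0.4,\,0.4).
\end{equation*}
Passing from $P$ to $P'$ thus amounts to overwriting each received bit, with probability $2/3$, by a coin that shows $1$ with probability $0.4$.

Now take $\alpha=0.8$. The optimal strategies form the segment $P_{1,0}+P_{0,1}=1.25$. The strategy $(1,1)$ overshoots this segment: it has $\rho=-0.6$, and so $C(1,1)>0$. The condition $\rho(P')\geq 0$ in Lemma~\ref{mono} therefore cannot be dropped.

\section{Discussion and Future Work}
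We derived the optimal attacking strategies of~\cite{KHBV} from the mixture identity~\eqref{mix}. The optimal Chernoff parameter is not needed because the weight $s$ in~\eqref{contract} does not depend on $t$. Uniqueness needs no separate argument because $s<1$.

The identity also applies to finite networks. An FC facing $P$ can independently keep each bit with probability $s$ and overwrite it by $j$ with probability $c_j$. By~\eqref{mix}, the resulting bits are distributed as under $P'$, for both hypotheses. Since randomization cannot improve on the Bayes rule, the minimum error probability under $P$ is at most that under $P'$. For $\alpha<0.5$, the strategy $(1,1)$ therefore maximizes the error probability of the optimal fusion rule for every $N$ and all priors, which recovers that case of~\cite[Theorem~3]{KHBV2}.

Our argument relies on~\eqref{affine}, and hence on binary messages and on honest and Byzantine nodes sharing the same $(P_d,P_f)$. It remains to be seen how much of it survives when these assumptions are relaxed.

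\end{document}
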